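# Limits of Invariant Neighborhoods and Safeguarded Damping for the $t^{5/2}$ Search Direction in $P_*(\kappa)$-Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Zhang analysed a full-Newton step algorithm for the $P_*(\kappa)$-linear complementarity problem with barrier update $\theta=1/(36\sqrt{2n}\,K)$, where $K=1+4\kappa$. We study how far $\theta$ can be increased when the algorithm starts on the central path. First, for fixed $\kappa$ and $n\to\infty$, the largest $\theta$ admitting an invariant neighborhood defined by $xs/\mu$ alone is $(c(\kappa)+o(1))/\sqrt n$. The constant is explicit, with $c(0)\approx0.987$ and $Kc(\kappa)\to2$ as $\kappa\to\infty$. Second, we allow damped steps, subject to the safeguard that no linearized product $x_is_i$ grows by more than a fixed factor in one step. Suppose that $L=\log(n\mu_0/\varepsilon)\ge2$, $n\ge C\log(KnL)$ and $\theta\ge C(1+\log(Kn)/L)/\sqrt{Kn}$, where $C$ depends only on that factor. Then the best possible step lengths need $\Theta(KnL^2)$ iterations in the worst case.

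**Key words:** full-Newton step; interior-point method; $P_*(\kappa)$-linear complementarity problem; barrier update; lower bound

## 0 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for vectors with
$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge0. \tag{P}$$
Let $\kappa\ge0$ and $K=1+4\kappa$. The matrix $M$ belongs to the class $P_*(\kappa)$ if, for every $x$,
$$K\sum_{i:\,x_i(Mx)_i\ge0}x_i(Mx)_i+\sum_{i:\,x_i(Mx)_i<0}x_i(Mx)_i\ge0 .$$

Kojima et al [1] introduced this class and gave an interior-point method (IPM) that halves the gap $x^Ts$ in $O(K\sqrt n)$ iterations. Darvay [2] obtained new search directions from an algebraic equivalent transformation (AET) of the centering equation. Grimes and Achache [3] used the AET function $t^{5/2}$ for monotone LCP. Wang and Zhang [4] extended their method to $P_*(\kappa)$-LCP and proved that a neighborhood of the central path is invariant for $\theta=1/(36\sqrt{2n}\,K)$. Their random experiments use the much larger value $\theta=0.1$. Recently, Ma et al [5] halved the gap in $O(\min\{K\sqrt n,\,n^{9/8}\sqrt K\})$ Newton steps, using an analysis in a norm that depends on $M$.

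On the negative side, Todd and Ye [6] proved an $\Omega(n^{1/3})$ bound for long-step methods. Deza et al [7] and Allamigeon et al [8] constructed central paths with many turns. Hildebrand [9] found the exact worst case of one Newton step for self-concordant functions. These results do not determine the possible updates for the direction of [4], or the cost of choosing an update that is too large.

In this paper, we prove two results on these questions, both for a start on the central path.

1. For each fixed $\kappa$, we find the asymptotically largest $\theta$ for which *some* neighborhood defined by $xs/\mu$ alone is invariant (Theorem 1). It exceeds the value in [4] by a factor of about 50 for $\kappa=0$, and the factor tends to $72\sqrt2$ as $\kappa\to\infty$. In particular, no such neighborhood can replace $K\sqrt n$ by $\sqrt{Kn}$.
2. We show that safeguarded damping cannot repair an update that is too large. Under conditions (13) below, the best safeguarded step lengths need $\Theta(KnL^2)$ iterations in the worst case (Theorems 2 and 3). For fixed $\kappa$ and, for example, $\log n\le L\le n$, enlarging $\theta$ by a constant factor therefore changes the count from $O(\sqrt nL)$ to $\Theta(nL^2)$.

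The upper bound in the second result adapts the affine scaling analysis of Monteiro et al [10]; see also Potra [11]. The hard instance uses a hyperbolic version of the folding construction of Ben-Tal and Nemirovski [12], together with repeated constraints as in [7]. The lower bound must also handle the centering term, which is not uniformly small. A step rule may push a product $x_is_i$ down to the level $\mu$, where centering acts at full strength.

Section 1 collects basic facts, and Section 2 states the algorithm. Section 3 contains the proofs. Section 4 lists values of the optimal constant, and Section 5 concludes.

**Notations:** Products, powers and inequalities of vectors are componentwise, and $e$ is the all-one vector. The symbols $\|\cdot\|$ and $\|\cdot\|_1$ denote the 2-norm and the 1-norm. Logarithms are natural, and $n\ge2$.

## 1 Preliminaries and Problem Statement

A pair $(x,s)$ is strictly feasible if $s=Mx+q$ and $x,s>0$. If such a pair exists and $M\in P_*(\kappa)$, then for each $\mu>0$ exactly one strictly feasible pair satisfies $xs=\mu e$. It is called the $\mu$-center. Moreover, at each strictly feasible pair the system
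$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=r \tag{1}$$
has a unique solution for every $r$ [1]. The next facts are standard.

**Lemma 1** (i) If $D$ is diagonal with entries in $[1,K]$ and $DM$ is skew-symmetric, then $M\in P_*(\kappa)$.

(ii) If $M\in P_*(\kappa)$, the solution of (1) satisfies $\Delta x_i\Delta s_i\le r_i^2/(4x_is_i)$. The negative products $\Delta x_i\Delta s_i$ sum to at least $-\frac K4\sum_i r_i^2/(x_is_i)$.

**Proof** For (i), the left side of the defining inequality is at least $\sum_iD_{ii}x_i(Mx)_i=0$. For (ii), use $4(s_i\Delta x_i)(x_i\Delta s_i)\le r_i^2$ and the defining inequality for $\Delta x$. ∎

## 2 The Search Direction and the Algorithm

Let $v=\sqrt{xs/\mu}$. The AET function $t^{5/2}$ gives the system [4]
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\tfrac25\,xs\,(v^{-5}-e). \tag{2}$$
Define
$$P(t)=\tfrac25(t^{-4}-t),\qquad U(t)=t+\tfrac12P(t)=\tfrac15(4t+t^{-4}).$$
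The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy $d_x+d_s=P(v)$. The arithmetic-geometric mean inequality gives $U(t)\ge1$ and $t^2+tP(t)\ge1$. Let $\zeta=\max\{-d_xd_s,0\}$. By Lemma 1, a full step satisfies
$$e-\zeta\le\frac{x^+s^+}{\mu}=v^2+vP(v)+d_xd_s\le U(v)^2,\qquad \|\zeta\|_1\le\frac K4\|P(v)\|^2. \tag{3}$$

> **Algorithm 1**
>
> **Input:** $\varepsilon>0$, $\theta\in(0,1)$, and the $\mu_0$-center $(x,s)$; set $\mu:=\mu_0$.
>
> **while** $x^Ts>\varepsilon$ **do**
> 1. solve (2) and choose $\alpha\in(0,1]$;
> 2. $(x,s):=(x,s)+\alpha(\Delta x,\Delta s)$;
> 3. $\mu:=(1-\theta)\mu$.

With $\alpha=1$ this is the iteration of [4]. We test $x^Ts$ because, after damped steps, $n\mu$ need not be comparable to the gap. Throughout, $L=\log(n\mu_0/\varepsilon)$.

**Definition 1** A set $V$ of positive vectors containing $e$ is *invariant* for $(\kappa,\theta)$ if the following holds. For every $P_*(\kappa)$-LCP of size $n$, every strictly feasible pair and every $\mu>0$ with $v\in V$, the full step is strictly feasible and $\sqrt{x^+s^+/((1-\theta)\mu)}\in V$. We denote by $\theta^*(n,\kappa)$ the supremum of the $\theta\in(0,1)$ for which an invariant set exists.

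The invariant set used in [4] is $\{v:\|v^{-4}-v\|<1/(4K)\}$.

**Definition 2** Fix $A\ge1$. A step of length $\alpha\in(0,1]$ is *admissible* if the new pair is strictly feasible and
$$\alpha(s\Delta x+x\Delta s)\le A\,xs .$$

A shortened admissible step is admissible. Every step rule that keeps strict feasibility and $v\ge\gamma e$, for a fixed $\gamma>0$, is admissible with $A=\max\{1,\frac25\gamma^{-5}\}$. No upper bound on $v$ is imposed.

## 3 Analysis of the Algorithm

We first determine $\theta^*(n,\kappa)$ asymptotically. We then prove convergence of damped steps, and finally a matching lower bound.

### 3.1 Feasibility Analysis of Full Steps

Let $U^j$ be the $j$-th iterate of $U$, with $U^0(t)=t$. For $t>0$ and $0\le z<1$, put
$$E_j(t)=P(U^j(t))^2,\qquad f_j(z)=E_j(\sqrt{1-z}),\qquad F(z)=\sum_{j\ge0}f_j(z),$$
$$c(\kappa)=\Big(\max_{0\le z<1}\Big\{\frac{4z}{K}-F(z)\Big\}\Big)^{1/2}. \tag{4}$$

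**Lemma 2** Each $E_j$ is increasing on $[1,\infty)$. Each $f_j$ is convex and increasing, with $f_j(0)=0$. The maximum in (4) exists, $0<c(\kappa)\le2/K$, and $Kc(\kappa)\to2$ as $\kappa\to\infty$.

**Proof** On $[1,\infty)$ we have $0\le U'\le\frac45$, $U''>0$ and $|P'|\le2$. On this interval $P^2$ is increasing, and it is convex because
$$(P^2)''=\tfrac8{25}(1-6t^{-5})^2 .$$
Differentiation shows that
$$P(\sqrt{1-z})=\tfrac25\big((1-z)^{-2}-(1-z)^{1/2}\big),\qquad U(\sqrt{1-z})=\tfrac15\big(4(1-z)^{1/2}+(1-z)^{-2}\big)$$
are convex and increasing in $z$. The claims about $E_j$ and $f_j$ follow by composition.

The first of these two functions has value 0 and slope 1 at $z=0$. Hence $f_0(z)\ge z^2$, and $f_0(z)=z^2+O(z^3)$ as $z\to0$. For $j\ge1$,
$$f_j(z)\le4(4/5)^{2j-2}\big(U(\sqrt{1-z})-1\big)^2 .$$
Thus $F$ is continuous, $F(z)\ge z^2$, $F(z)=z^2+O(z^3)$ near 0, and $F(z)\to\infty$ as $z\to1$. So the maximum exists and lies in $(0,4/K^2]$. The choice $z=2/K$ gives the limit. ∎

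**Lemma 3** For every $v>0$ and every index $j$, there is a $P_*(\kappa)$-LCP with strictly feasible pair $x=s=v$ whose full step for $\mu=1$ gives
$$x_i^+s_i^+=U(v_i)^2\quad(i\ne j),\qquad x_j^+s_j^+=v_j^2+v_jP(v_j)-\frac K4\sum_{i\ne j}P(v_i)^2 .$$

**Proof** Write $p=P(v)$. The case $p=0$ is trivial. Otherwise choose $\rho$ with $\rho p_j\ge0$ and $\rho^2=p_j^2+K\sum_{i\ne j}p_i^2$. Set
$$(d_x)_i=(d_s)_i=\tfrac12p_i\quad(i\ne j),\qquad (d_x)_j=\tfrac12(p_j+\rho),\qquad (d_s)_j=\tfrac12(p_j-\rho).$$
Let $D$ be diagonal with $D_{jj}=1$ and all other diagonal entries $K$, and let $w=Dd_s$. Then $d_x\ne0$ and $w^Td_x=0$. The matrix
$$M=D^{-1}(wd_x^T-d_xw^T)/\|d_x\|^2$$
is in $P_*(\kappa)$ by Lemma 1, and $Md_x=d_s$. With $q=v-Mv$, the pair $(d_x,d_s)$ solves (2). The identity in (3) gives the result. ∎

**Theorem 1** For every fixed $\kappa\ge0$,
$$\lim_{n\to\infty}\sqrt n\,\theta^*(n,\kappa)=c(\kappa).$$
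Moreover, let $0<c<c(\kappa)$ and let $n$ be large enough in terms of $c$ and $\kappa$. Then Algorithm 1 with $\alpha=1$ and $\theta=c/\sqrt n$ stays strictly feasible. For $L\ge0$, it stops within $\lceil\sqrt n(L+\log2)/c\rceil$ iterations.

**Proof** *Sufficiency.* Let $\theta=c/\sqrt n$, and choose $z\in(0,1)$ with $c^2+F(z)<4z/K$. Consider any sequence $v^0=e,v^1,\dots$ in which each vector arises from the preceding one by a full step and an update of $\mu$. The $P_*(\kappa)$-LCP may differ from step to step. Put $T_j(v)=\sum_iE_j(v_i)$.

We prove by induction that $T_0(v^k)\le4z/K$ and that all steps are strictly feasible. Constants in $O(\cdot)$ depend only on $c$, $z$ and $\kappa$.

Suppose the bound holds for $v^0,\dots,v^k$, and consider the step from $v=v^l$, where $l\le k$. By (3), $\|\zeta\|_1\le z$. For $0\le\alpha\le1$,
$$\frac{(x+\alpha\Delta x)(s+\alpha\Delta s)}{\mu}=(1-\alpha)v^2+\alpha\big(v^2+vP(v)+\alpha d_xd_s\big)\ge(1-\alpha)v^2+\alpha(1-z)e>0,$$
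so the step is strictly feasible.

Let $\tilde v=\sqrt{x^+s^+/\mu}$. If $\tilde v_i\ge1$, then $E_j(\tilde v_i)\le E_{j+1}(v_i)$ by (3). Otherwise $E_j(\tilde v_i)\le f_j(\zeta_i)$. Since $f_j$ is convex and vanishes at 0, it is superadditive. Hence
$$T_j(\tilde v)\le f_j(z)+T_{j+1}(v^l). \tag{5}$$

Next we pass to $v^{l+1}=\tilde v/\sqrt{1-\theta}$. The components of $v$ and $\tilde v$ lie in a fixed compact subset of $(0,\infty)$. Since $|P(t)|\ge\frac25|t-1|$, we have $\|v-e\|=O(1)$. Together with $U(t)-1=O((t-1)^2)$ and (3), this gives $\|\tilde v-e\|_1=O(1)$.

The update increases $\tilde v_i$ by $\theta/2+O(\theta|\tilde v_i-1|+\theta^2)$. On compact sets, the chain rule gives
$$E_0'(t)=8(t-1)+O((t-1)^2),\qquad E_j'(t)=O\big((4/5)^j|t-1|^3\big)\quad(j\ge1).$$
Thus $E_0(\tilde v_i)$ increases by $\theta^2+O(\theta|\tilde v_i-1|+\theta^3)$. For $j\ge1$, $E_j(\tilde v_i)$ changes by $O\big((4/5)^j\theta(|\tilde v_i-1|+\theta)^3\big)$. Summing over $i$ and using (5),
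$$T_0(v^{l+1})\le c^2+f_0(z)+T_1(v^l)+O(\theta),$$
$$T_j(v^{l+1})\le f_j(z)+T_{j+1}(v^l)+O\big((4/5)^j\theta\big)\qquad(j\ge1).$$
We apply these for $l=k,k-1,\dots,0$ and use $T_j(e)=0$. For large $n$, independently of $k$,
$$T_0(v^{k+1})\le c^2+F(z)+O(\theta)\le4z/K .$$

This completes the induction. The set of all vectors occurring in such sequences is therefore invariant. On this set $x^Ts=\mu\|v\|^2\le2n\mu$ for large $n$, which gives the iteration bound.

*Necessity.* Suppose that invariant sets exist for values $\theta=\theta_n$ along a sequence $n\to\infty$. Start from $v^0=e$, so that $v^1=(1-\theta)^{-1/2}e$. For $k=1,2,\dots$, take the step from $v^k$ given by Lemma 3 with $j=k$. By invariance, all these steps are strictly feasible.

For $t=(1-\theta)^{-1/2}$ we have $P(t)\le-\frac25\theta t$. Feasibility of the step from $v^1$ thus forces $K(n-1)\theta^2<25$. So $\sqrt n\,\theta_n$ is bounded. It suffices to show that $c\le c(\kappa)$ whenever $\sqrt n\,\theta_n\to c$.

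Fix $k\ge1$. The components $v_i^k$ with $i\ge k$ share a common value $1+\theta/2+O(\theta^2)$, so they contribute $c^2+o(1)$ to $\sum_{i\ne k}P(v_i^k)^2$. By induction on $k$, we get $v_l^k\to U^{k-1-l}(\sqrt{1-z_l})$ for $l<k$, and $(v_k^{k+1})^2\to1-z_k$, where
$$z_k=\frac K4\Big(c^2+\sum_{j=0}^{k-2}f_j(z_{k-1-j})\Big). \tag{6}$$
At each stage, feasibility gives $z_k\le1$. Equality is impossible, since then $P(v_k^{k+1})\to\infty$ and the next step would be infeasible. Hence $z_k<1$, and the induction continues.

By (6) and Lemma 2, the sequence $z_k$ is nondecreasing. Its limit $z$ is less than 1, because $f_0(z_k)\le4z_{k+1}/K<4$. Letting $k\to\infty$ in (6) gives $c^2=4z/K-F(z)\le c(\kappa)^2$. ∎

### 3.2 Convergence Analysis of Damped Steps

**Theorem 2** Let $M\in P_*(\kappa)$, $L\ge1$ and $1/(160KnL)\le\theta<1$. Then the constant step length $\alpha=1/(128KnL)$ is admissible with $A=1$, and Algorithm 1 stops within $1280KnL^2$ iterations.

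**Proof** Put
$$\beta=\tfrac25\alpha=\frac1{320KnL},\qquad \nu_k=(1-\beta)^k\mu_0,\qquad N=\Big\lceil\frac{L+2}\beta\Big\rceil\le\frac{4L}\beta .$$
Since $\theta\ge2\beta$, we have $\mu_k\le(1-\beta)^k\nu_k$. We claim that for $k\le N$,
$$x^ks^k\ge\tfrac12\nu_ke,\qquad (x^k)^Ts^k\le6n\nu_k. \tag{7}$$

Assume (7) at iteration $k$. Then $v^2\ge e/2$, so $r=\alpha(s\Delta x+x\Delta s)$ satisfies $|r_i|\le5\beta x_is_i$. By Lemma 1, the products $\alpha^2\Delta x_i\Delta s_i$ sum to at most $38\beta^2n\nu_k$, and each is at least $-38K\beta^2n\nu_k$. Also
$$x^+s^+=(1-\beta)xs+\beta\mu_kv^{-3}+\alpha^2\Delta x\Delta s .$$
Hence one step lowers $\min_ix_is_i/\nu$ by at most $40K\beta^2n$, and raises $x^Ts/(n\nu)$ by at most $3\beta(1-\beta)^k+40\beta^2$. Over $N$ steps these changes total at most $1/2$ and $7/2$, respectively. This proves (7).

The same bounds keep the products positive along each step, so the steps are admissible. Finally, $6n\nu_N\le6e^{-2}\varepsilon<\varepsilon$. ∎

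### 3.3 Complexity Analysis: A Matching Lower Bound

In this subsection, $e^{(\cdot)}$ denotes the exponential function. Fix $A\ge1$ and $L\ge2$, and put
$$G=2(A+2)^2,\qquad b=\log G,\qquad h=\sqrt{2G/(Kn)} .$$
Let $m$ be the integer with $L/8<2^mh\le L/4$. Put $R=2^{m-3}$ and $B_j=2^{m+1-j}h$. Until Theorem 3 we assume
$$3\le m\le\frac n2,\qquad 3h+mh^2\le\frac1{4A+6},\qquad \theta R\ge L+64b\log(2R). \tag{8}$$

Let $c_1=1$ and $c_j=e^{B_j}$ for $2\le j\le m$. For $x\in\mathbb R^n$ and $1\le j\le m$, define
$$t_0=1,\quad t_j=c_jt_{j-1}-x_j,\qquad y_m=K\sum_{i>m}x_i,\quad y_{j-1}=c_j(y_j-x_j).$$
The hard instance is the affine map $s=Mx+q$ given by
$$s_j=y_j-t_j-x_j\quad(j\le m),\qquad s_i=t_m\quad(i>m).$$
Let $D$ be diagonal with $D_{ii}=1$ for $i\le m$ and $D_{ii}=K$ for $i>m$. Put $\pi_j=y_jt_j$ and $\mu_0=1/(m+K(n-m))$.

**Lemma 4** We have $\pi_j=\sum_{i>j}D_{ii}x_is_i$ for $0\le j\le m$. The matrix $DM$ is skew-symmetric, so $M\in P_*(\kappa)$. The $\mu_0$-center exists and has $y_0=1$.

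**Proof** The first formula holds for $j=m$, and
$$\pi_{j-1}=(y_j-x_j)(t_j+x_j)=\pi_j+x_js_j .$$
In particular $x^TDs=y_0$ is linear in $x$. Hence $x^TDMx=0$ for all $x$.

To construct the center, start from $y_0=t_0=1$. Suppose $y_{j-1},t_{j-1}>0$ have product $1-(j-1)\mu_0$, which exceeds $\mu_0$. Put $y'=y_{j-1}/c_j$ and $t'=c_jt_{j-1}$. Choose $t_j\in(0,\min\{y',t'\})$ with $(y'-t_j)(t'-t_j)=\mu_0$. Set $x_j=t'-t_j$ and $y_j=y'+x_j$. Then $x_js_j=\mu_0$ and $\pi_j=1-j\mu_0$. Finally, take $x_i=y_m/(K(n-m))$ for $i>m$. ∎

At a strictly feasible point all $y_j$ and $t_j$ are positive, because $t_{j-1}=(t_j+x_j)/c_j$ and $y_{j-1}=c_j(t_j+s_j)$. Define $\chi_j=\frac12\log(y_j/t_j)$ for $0\le j\le m$. For $1\le j\le m$, define
$$\chi_j'=\chi_{j-1}-\log c_j=\frac12\log\frac{t_j+s_j}{t_j+x_j},\qquad \omega_j=\frac{x_js_j}{\pi_j}.$$
From $y_j=t_j+x_j+s_j$ we obtain
$$\chi_j>|\chi_j'|,\qquad \cosh\chi_j=\sqrt{1+\omega_j}\,\cosh\chi_j',\qquad s_j-x_j=2\sqrt{\pi_{j-1}}\,\sinh\chi_j'. \tag{9}$$
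Thus, when $\omega_j$ is small, stage $j$ folds the range of $\chi_{j-1}$ at $\log c_j$. We follow the last stage through
$$X=\frac{x_m}{2h\sqrt{\pi_m}},\qquad S=\frac{s_m}{2h\sqrt{\pi_m}},\qquad \lambda=-\log(XS)=\log\frac{4h^2}{\omega_m}.$$

From now on, $\Delta$ denotes the actual displacement in a step, including the factor $\alpha$. With $\beta=\frac25\alpha$, put
$$a_i=\frac{\Delta x_i}{x_i}+\frac{\Delta s_i}{s_i}=\beta\Big(\Big(\frac{\mu}{x_is_i}\Big)^{5/2}-1\Big),\qquad \xi_i=\frac{\Delta s_i}{s_i}-\frac{\Delta x_i}{x_i},$$
$$\bar a_j=\frac{\Delta y_j}{y_j}+\frac{\Delta t_j}{t_j},\qquad \psi_j=\frac{\Delta y_j}{y_j}-\frac{\Delta t_j}{t_j}.$$
Differentiating the formula in Lemma 4 shows that $\bar a_j$ is the average of the $a_i$, $i>j$, with weights $D_{ii}x_is_i/\pi_j$. For an admissible step, $a_i,\bar a_j\in[-1,A]$ and $|\xi_i|<2+a_i$.

The equation $\Delta y_j-\Delta t_j=\Delta x_j+\Delta s_j$ reads
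$$(y_j+t_j)\psi_j=(x_j+s_j)(a_j-\bar a_j)+(s_j-x_j)\xi_j .$$
Since $\tanh\chi_j=(x_j+s_j)/(y_j+t_j)$, this gives the first relation below. The second follows from the definitions:
$$|\psi_j|\le\big(|a_j-\bar a_j|+|\xi_j|\big)\tanh\chi_j,\qquad \frac{\omega_j^+}{\omega_j}=\frac{(2+a_j)^2-\xi_j^2}{(2+\bar a_j)^2-\psi_j^2}. \tag{10}$$

**Lemma 5** Suppose a strictly feasible point has $|\chi_0|\le B_1$ and $\omega_j\le h^2$ for all $j$. Then $\chi_m\le1/(4A+6)$ and $\pi_0\le\frac32\pi_m$. After an admissible step, $\omega_j^+\le h^2$ for all $j$, and none of $X$, $S$, $XS$ has grown by a factor larger than $G$.

**Proof** First, $\pi_0/\pi_m\le(1+h^2)^m\le\frac32$ by (8).

Put $\Gamma_j=\frac{h^2}2\sum_{i=1}^j(1+1/B_i)$. We show inductively that $\chi_j\le B_j+\Gamma_j$ for $j\ge1$. With $W=B_j+\Gamma_{j-1}$, we have $|\chi_j'|\le W$. This is the hypothesis for $j=1$, and for $j\ge2$ it follows from $0<\chi_{j-1}\le2B_j+\Gamma_{j-1}$. By (9) and the convexity of $\log\cosh$,
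$$(\chi_j-W)\tanh W\le\log\cosh\chi_j-\log\cosh W\le h^2/2 .$$
Since $\coth W\le1+1/B_j$, the induction is complete. Hence $\chi_m\le\frac52h+\frac12mh^2\le1/(4A+6)$.

Now (10) gives $|\psi_m|\le\frac12$, so
$$\pi_j^+\ge\pi_m^+=\tfrac14\big((2+\bar a_m)^2-\psi_m^2\big)\pi_m\ge\tfrac3{16}\pi_m\ge\tfrac18\pi_j .$$
Each of $x_j$ and $s_j$ grows by a factor of at most $A+2$, and their product by at most $(A+2)^2/4$. Therefore $\omega_j^+\le G\omega_j$, and the claims on $X$, $S$, $XS$ follow. This also gives $\omega_j^+\le h^2$ when $\omega_j\le h^2/G=2/(Kn)$.

Suppose instead that $\omega_j>2/(Kn)$. Jensen's inequality and $\sum_{i>j}D_{ii}\ge Kn/2$ give
$$\bar a_j+\beta\ge\beta\Big(\frac{\mu Kn}{2\pi_j}\Big)^{5/2}\ge a_j+\beta .$$
Then $|\psi_j|\le|\xi_j|+\bar a_j-a_j$, and so
$$(2+\bar a_j)^2-\psi_j^2\ge(2+a_j-|\xi_j|)(2+2\bar a_j-a_j+|\xi_j|)\ge(2+a_j)^2-\xi_j^2 .$$
By (10), $\omega_j^+\le\omega_j\le h^2$. ∎

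Consider an admissible run from the $\mu_0$-center that reaches $x^Ts\le n\mu_0e^{-L}$, and join its iterates by segments. Initially $\chi_0=0$. At the end,
$$y_0\le Kx^Ts\le2e^{-L}\le e^{-L/2},$$
so $\chi_0\le-B_1$. Cut the path at the first point where $|\chi_0|=B_1-h$, shortening the last step if necessary. Let $N$ be the number of steps that remain.

Lemma 5 also applies to shortened steps. Hence $\omega_j\le h^2$ and $\lambda\ge\log4$ along the whole truncated path. Write $\lambda_k$ for the value of $\lambda$ at iterate $k$.

**Lemma 6** There are indices $R\le k_0<k_1<\dots<k_R\le N$ at which $X>1$ and $S>1$ hold alternately.

**Proof** Call an iterate *$j$-low* if $\chi_j\le h$, and *$j$-high* if $\chi_j>B_j-h$. These properties exclude each other. By (9), $\chi_j'=0$ implies $\chi_j\le\sinh\chi_j=\sqrt{\omega_j}\le h$. So the first iterate is 1-low. The last iterate is 1-high, again by (9).

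Let $j\ge2$. Suppose that one of the iterates $k<k'$ is $(j-1)$-low and the other is $(j-1)$-high. At these iterates $\chi_j'$ has opposite signs and modulus at least $B_j-h$, so both are $j$-high.

Between them the path contains a point with $\chi_j'=0$, and hence with $y_j\le e^{2h}t_j$. This inequality is linear, so it holds at an endpoint of the segment containing that point. Thus a $j$-low iterate lies strictly between $k$ and $k'$.

The number of alternations therefore doubles at each level, and level $m-1$ has at least $2^{m-2}=2R$ of them. At an $(m-1)$-low iterate $\chi_m'\le-h$, so $X>1$ by (9). Likewise $S>1$ at an $(m-1)$-high iterate. Discarding the first $R$ alternations gives $k_0\ge R$. ∎

For $k\ge R$, call the step from iterate $k$ *weak* if $\lambda_k\le\theta k/2$. Put $\eta=1/(15R^2)$.

**Lemma 7** For each weak step there is $z_k\in[0,1)$ such that
$$\lambda_{k+1}\ge\lambda_k+\tfrac12z_k^2-3\eta,$$
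and such that $\log X$ and $\log S$ each increase by at most $z_k+2\eta$.

**Proof** We have $0\le a_i+\beta\le(A+1)\mu_k/(x_is_i)$. This follows from admissibility if $x_is_i\le\mu_k$, and from the formula for $a_i$ otherwise.

Now $K(n-m)\mu_0\le1$ and $x_ms_m=4h^2\pi_me^{-\lambda_k}\ge\mu_0\pi_me^{-\lambda_k}$. Hence both $a_m+\beta$ and $\bar a_m+\beta$ lie between 0 and $(A+1)e^{\lambda_k}\mu_k/(\mu_0\pi_m)$. Moreover, $\mu_k\le\mu_0e^{-\theta k}$ and $\pi_m\ge\frac23e^{-L/2}$. By (8),
$$|a_m-\bar a_m|\le e^{b+L/2-\theta R/2}\le(2R)^{-4}\le\eta .$$

Let $z=z_k=|\xi_m|/(2+a_m)$, $\bar z=|\psi_m|/(2+\bar a_m)$ and $\rho=(2+a_m)/(2+\bar a_m)\le1+\eta$. Since $\chi_m\le\frac1{10}$, (10) gives $\bar z\le(z+2\eta)/10$. Consequently
$$-\log(1-\bar z^2)\le2\bar z^2\le\tfrac12z^2+\eta .$$
The claims now follow from
$$\frac{\omega_m^+}{\omega_m}=\rho^2\,\frac{1-z^2}{1-\bar z^2},\qquad \max\Big\{\frac{X^+}X,\frac{S^+}S\Big\}\le\frac{\rho(1+z)}{\sqrt{1-\bar z^2}},$$
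and the inequality $\log(1+z)\le z-z^2/4$ on $[0,1]$. ∎

**Lemma 8** We have $N\ge R^2/16$.

**Proof** We may assume $N\le R^2$. Put $\tilde\lambda_k=\lambda_k-3\eta(N-k)-2\eta N$. Then
$$1<\lambda_k-\tfrac13\le\tilde\lambda_k\le\lambda_k-2\eta N .$$
A weak step increases $\tilde\lambda$ by at least $z_k^2/2$. After any other step with $k\ge R$, Lemma 5 and (8) give
$$\tilde\lambda_{k+1}\ge\theta k/2-b-\tfrac13\ge\theta k/4 .$$

Let $N_r=k_{r+1}-k_r$ and $\ell_r=\tilde\lambda_{k_r}$. Between $k_r$ and $k_{r+1}$, one of $X$, $S$ grows from below $e^{-\lambda_{k_r}}$ to above 1. By Lemma 5,
$$\ell_r\le bN_r. \tag{11}$$
If all these $N_r$ steps are weak, then $\sum z_k\ge\ell_r$, so $\sum z_k^2\ge\ell_r^2/N_r$. Otherwise, $\tilde\lambda$ stays at least $\theta k_r/4$ after the last of these steps that is not weak. In both cases,
$$\ell_{r+1}\ge\min\Big\{\ell_r+\frac{\ell_r^2}{2N_r},\ \frac{\theta k_r}4\Big\}. \tag{12}$$

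Put $\sigma=\theta/(8b)$ and define
$$u_0=1,\qquad u_{r+1}=u_r+\min\Big\{\frac{u_r^2}{2N_r},\ \sigma u_r\Big\}\qquad(0\le r<R).$$
We claim that $u_r\le\ell_r$. Suppose this holds up to $r$. By (11) and $\theta k_0\ge8$,
$$u_{r+1}\le2u_r\le2+2\sigma\sum_{i<r}u_i\le2+\frac{\theta(k_r-k_0)}4\le\frac{\theta k_r}4 .$$
Also $u_{r+1}\le\ell_r+\ell_r^2/(2N_r)$, so (12) proves the claim. The same display gives $u_R\le R^2$.

Hence $u_{r+1}=(1+\sigma)u_r$ for at most $(4/\sigma)\log R$ indices $r$, which is at most $R/2$ by (8). Each of the remaining indices satisfies
$$\frac1{u_r}-\frac1{u_{r+1}}=\frac{u_r}{2N_ru_{r+1}}\ge\frac1{4N_r}.$$
Thus $\sum1/N_r\le4$ over a set of at least $R/2$ indices. The Cauchy-Schwarz inequality gives $N\ge(R/2)^2/4$. ∎

**Theorem 3** For every $A\ge1$ there is a constant $C\ge1$ with the following property. Let $\kappa\ge0$, $L\ge2$ and $\theta\in(0,1)$ satisfy
$$n\ge C\log(KnL),\qquad \theta\ge\frac{C}{\sqrt{Kn}}\Big(1+\frac{\log(Kn)}L\Big). \tag{13}$$
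Then there are a strictly feasible $P_*(\kappa)$-LCP of size $n$ and a value $\mu_0$, both independent of $\theta$, such that every admissible run of Algorithm 1 with $\varepsilon=n\mu_0e^{-L}$ needs at least
$$\frac{KnL^2}{2^{18}(A+2)^2}$$
iterations. For $\kappa=0$, the matrix is skew-symmetric.

Consequently, for fixed $A$ and under (13), the worst-case number of iterations with the best admissible step lengths is $\Theta(KnL^2)$.

**Proof** The first condition in (13) gives $m\le\log_2(KnL)\le2n/C$, $h^2\le2G/C$ and $mh^2\le4G/C$. Also $2^m>1/(4h)$. So the first two conditions in (8) hold for large $C$.

Next, $L/(64h)<R\le L/(32h)$. Therefore
$$\log(2R)\le L+\log(Kn),\qquad \theta R\ge\frac{C\,(L+\log(Kn))}{64\sqrt{2G}} .$$
This gives the last condition in (8) for large $C$. By Lemma 8,
$$N\ge\frac{R^2}{16}\ge\frac{KnL^2}{2^{17}G}.$$
The matching upper bound is Theorem 2. ∎

**Remark** The lower bound uses only $0<\mu_k\le\mu_0e^{-\theta k}$, so it also covers adaptive updates $\theta_k\ge\theta$. Its proof is unchanged for the AET function $t^p$ with any $p\ge1$, taking $\beta=\alpha/p$. This includes the classical direction.

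## 4 Numerical Results

Table 1 compares the constant (4) with the constant $1/(36\sqrt2\,K)$ of [4]. The maximization in (4) is concave. For the first three rows, three terms of the series $F$ suffice at the precision shown. The entries are rounded, and no proof depends on them.

**Table 1** Asymptotic values of $\theta\sqrt n$

| $\kappa$ | Maximizer $z$ | $c(\kappa)$ | Value in [4] | Ratio |
|---|---|---|---|---|
| 0 | 0.34 | 0.987 | 0.0196 | 50 |
| 1/4 | 0.27 | 0.601 | 0.0098 | 61 |
| 1 | 0.18 | 0.297 | 0.0039 | 76 |
| $\to\infty$ | $\sim2/K$ | $\sim2/K$ | $0.0196/K$ | 102 |

The value $\theta=0.1$ used in the random experiments of [4] admits no invariant set once $n$ is large. For fixed $\kappa$, $L\ge2$ and $A$, it also satisfies (13) for all large $n$. Its success in those experiments therefore does not extend to the worst case, even with admissible damping.

## 5 Conclusion

For each fixed $\kappa$, we determined the asymptotically largest barrier update that an invariant neighborhood can support for the $t^{5/2}$ direction. We also showed that, in the range (13), the best admissible damping needs $\Theta((1+4\kappa)n\log^2(n\mu_0/\varepsilon))$ iterations in the worst case.

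The results have three limitations. The necessity part of Theorem 1 changes the matrix between steps, so it limits analyses based on $xs/\mu$ alone and does not exclude larger safe updates on every fixed LCP. Theorem 3 does not cover steps that violate the safeguard. It also does not cover methods that hold $\mu$ fixed until the iterate is recentered. We do not know the worst case of Algorithm 1 under completely unrestricted step lengths.
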